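# Generalization of Markov Chain SGD When the Chain Depends on the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing generalization bounds for Markov chain stochastic gradient descent (MC-SGD) treat the chain as independent of the training set. We study transition matrices that are computed from the training set, as for a random walk on a similarity graph. Suppose the matrix is symmetric, mixes in $\tau$ steps, and changes in about $\Delta$ rows when one of the $n$ examples is replaced. Put $\delta=\min\{1,\tau\Delta/n\}$. For smooth convex losses, $T\ge n\tau$ iterations and $\tau$ above an absolute constant, we prove that the worst-case excess population risk with the best constant stepsize is
$$\Theta\big(n^{-1/2}+(\delta\tau/T)^{1/3}\big).$$
Thus, at constant mixing time, each example may rewire $\sqrt n$ rows at no cost. Beyond that threshold the gradient complexity of the optimal rate rises from $n$ to $n^{3/2}$, and the usual stepsize can give constant excess risk. We also treat non-smooth losses. Finally, we show that Metropolis walks on graphs defined by any pairwise rule attain the optimal rate in $n\tau$ iterations whenever $\tau\lesssim n/\log n$.

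## 1 Introduction

MC-SGD selects the example for each gradient step by running a Markov chain on the training set. Its standard application is learning over a network, where a token carrying the model walks from node to node and is updated with the data it finds. Its optimization error is controlled by the mixing time of the walk [10, 11, 12].

Wang, Lei, Ying and Zhou [1] initiated the generalization analysis of MC-SGD. For smooth convex losses and stepsize $\eta$, they proved an on-average stability bound $O(\eta T/n)$ with no condition on the transition matrix. For rapidly mixing chains they deduced excess risk $\tilde O(n^{-1/2})$ after $T\asymp n$ iterations. Their proof runs the algorithm on two neighboring datasets with the same index sequence. This is legitimate when the law of that sequence does not depend on the data.

Networks, however, are often built from the data they carry. A sensor's location is part of its example and also determines its neighbors. Users may be linked because their features are similar. Replacing one example then changes the walk. Optimization bounds are unaffected, since they hold for each fixed dataset, but the stability argument no longer applies. We therefore ask:

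> Does MC-SGD still generalize if its transition matrix is a function of the training set, provided the matrix is symmetric and mixes rapidly?

Symmetry excludes the obvious way to overfit: at every iteration, each example is still selected with probability exactly $1/n$. Only the correlations between iterations can depend on the data.

**Main contribution:**

- We prove stability and excess risk bounds for data-dependent chains, for both smooth and non-smooth losses. The main tool is a Wasserstein perturbation bound for SGD under a change of transition matrix. It shows that disagreements between two coupled walks accumulate at a square-root rate.
- We prove a matching lower bound for smooth losses, with no logarithmic gap. Among horizons $T\ge n\tau$, the rate $n^{-1/2}$ requires exactly the order $T\asymp\tau\max\{n,\delta n^{3/2}\}$. The hard chain is a walk on the complete graph whose holding times depend on the data.
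- We show that lazy Metropolis walks on arbitrary similarity graphs keep the optimal rate with $T=n\tau$, for all mixing times up to $n/\log n$.

**Organization of the paper:** Subsection 1.1 reviews earlier work and Section 2 gives the setting. Section 3 treats general data-dependent chains, Section 4 treats similarity graphs, and Section 5 concludes. All proofs are in the appendix.

### 1.1 Related Work

**Stability of SGD.** Stability bounds under independent sampling were proved for smooth losses in [2] and for non-smooth losses in [3, 4]. They were extended to Markov sampling in [1], to arbitrary data-independent batch schedules in [5], and to decentralized Markov sampling in [6]. All these arguments use a common index sequence for neighboring datasets.

**Data-dependent sampling.** The PAC-Bayesian bounds of [7, 8] allow the sampling law to depend on the data. They pay for a divergence between the law of the whole index sequence and a fixed prior. For a walk on a sparse graph, the relative entropy with respect to uniform sampling grows at least linearly in $T$. We instead compare the chains of two neighboring datasets. Random-walk sampling of relational data is studied asymptotically in [9].

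**Lower bounds.** Feldman [13] used random subfamilies of a code to construct convex problems, including smooth ones, with bad empirical minimizers. We borrow this device. In [14], multi-pass SGD is driven toward such minimizers by a non-smooth term. Here the gradient steps are non-expansive, and overfitting is caused by the covariance of the sampling noise.

**Markov chain tools.** We use maximal couplings [15, 16], the telescoping identity of Markov chain perturbation theory [17], and the entropy method of [18].

## 2 Problem Setting and Quantities of Interest

**Population risk.** Let $\mathcal W\subset\mathbb R^d$ be a closed convex set of diameter at most one containing $0$. Let $S=(z_1,\dots,z_n)$, $n\ge2$, be drawn i.i.d. from $\mathcal D$. Write
$$F(w)=\mathbb E_z f(w;z),\qquad F_S(w)=\frac1n\sum_{i=1}^n f(w;z_i),\qquad w^*\in\arg\min_{\mathcal W}F .$$
The excess population risk of an algorithm $\mathcal A$ is $\mathbb E F(\mathcal A(S))-F(w^*)$. The dataset $S^{(i)}$ is obtained by replacing $z_i$ with an independent copy. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

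**Assumption 1.** Each $f(\cdot;z)$ is convex and $1$-Lipschitz on $\mathbb R^d$. In the *smooth case*, its gradient is also $1$-Lipschitz.

**SGD with a data-dependent chain.** A sampling rule assigns to each $S$ a stochastic matrix $P^S$ on $[n]$. Given $S$, the indices $i_0,i_1,\dots$ form a Markov chain with matrix $P^S$ and uniform $i_0$. With a fixed choice of subgradients, MC-SGD computes
$$w_0=0,\qquad w_t=\operatorname{Proj}_{\mathcal W}\big(w_{t-1}-\eta\,\partial f(w_{t-1};z_{i_t})\big),\qquad \bar w_T=\frac1T\sum_{t=1}^T w_t .$$

**Properties of the chain.** We write $P^k_j$ for row $j$ of $P^k$ and $\|\cdot\|_{TV}$ for half the $\ell_1$ norm. We say that $P$ *mixes in $\tau$ steps* if $\|P^\tau_j-P^\tau_l\|_{TV}\le1/2$ for all $j,l$.

**Assumption 2.** Every $P^S$ is symmetric and mixes in $\tau$ steps.

**Assumption 3.** The rule has *sensitivity* at most $\Delta$:
$$\frac1n\sum_{i=1}^n\mathbb E\sum_{j=1}^n\big\|P^S_j-P^{S^{(i)}}_j\big\|_{TV}\le\Delta .$$

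Data-independent chains have $\Delta=0$, and $\Delta=n$ imposes no restriction. Throughout,
$$\delta=\min\{1,\tau\Delta/n\},\qquad T\ge n\tau .$$
This is the relevant range of $T$ for the rate $n^{-1/2}$. Indeed, a chain that jumps to a uniform index with probability $1/\tau$, and otherwise stays put, mixes in $\tau$ steps and sees at most $1+T/\tau$ examples on average.

## 3 Results for General Data-Dependent Chains

### 3.1 Stability and Generalization

Neighboring datasets no longer share an index sequence, so we allow any coupling of the two runs. Given the datasets, let $W_2(\mathcal A(S),\mathcal A(S'))$ be the quadratic Wasserstein distance between the laws of the outputs.

**Definition 1.** An algorithm is *$\epsilon$-stable* if $\frac1n\sum_i\mathbb E\,W_2^2(\mathcal A(S),\mathcal A(S^{(i)}))\le\epsilon^2$.

**Theorem 1 (Stability bounds).** *Under Assumptions 1–3, MC-SGD is $\epsilon$-stable with the following bounds.*

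*(a) (Smooth case) If $\eta\le2$, then $\epsilon\lesssim \eta T/n+\eta\sqrt{T\tau\delta}$.*

*(b) (Non-smooth case) $\epsilon\lesssim \eta T/n+\eta\sqrt{T(1+\tau\delta)}$.*

**Remark 1.** For $\delta=0$ these are the orders obtained in [1]. In general, the two walks can be coupled to disagree at $O(T\delta)$ iterations. Adding the effects of these iterations would give $O(\eta T\delta)$, which does not decrease as $T$ grows with $\eta T$ fixed. The square root in Theorem 1 comes from cancellation, because the two walks have the same stationary law.

For smooth losses, stability enters the excess risk only through its square. Part (a) below applies the self-bounding argument of [4] to the remainder of the loss after linearization at $w^*$. Part (b) is standard.

**Theorem 2 (Excess risk via stability).** *Suppose Assumption 1 holds and $\mathcal A$ is $\epsilon$-stable. Let $\epsilon_{\rm opt}=\mathbb E[F_S(\mathcal A(S))-F_S(w^*)]$.*

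*(a) (Smooth case) The excess risk is at most $2\epsilon_{\rm opt}+2/\sqrt n+\epsilon^2$.*

*(b) (Non-smooth case) The excess risk is at most $\epsilon_{\rm opt}+\epsilon$.*

### 3.2 Excess Population Risk

**Theorem 3 (Upper bounds).** *Suppose Assumptions 1–3 hold and $\eta T\le\sqrt n$.*

*(a) (Smooth case)*
$$\mathbb EF(\bar w_T)-F(w^*)\lesssim\frac1{\eta T}+\eta^2T\tau\delta .$$

*(b) (Non-smooth case)*
$$\mathbb EF(\bar w_T)-F(w^*)\lesssim\frac1{\eta T}+\eta\sqrt{T(1+\tau\delta)} .$$

The terms involving $\delta$ cannot be improved.

**Theorem 4 (Lower bounds).** *There are absolute constants $\tau_0,C_0$ with the following property. Let $\tau\ge\tau_0$, $\delta n\ge C_0$, $T\ge n\tau$ and $\eta>0$, and put $\Lambda=\tau\delta\min\{\eta^2T,\,n/T\}$. In each case below, there is an instance of dimension $O(n^2)$ satisfying Assumptions 1–3 with the stated risk.*

*(a) (Smooth case) $\mathbb EF(\bar w_T)-F(w^*)\gtrsim\Lambda$.*

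*(b) (Non-smooth case) $\mathbb EF(\bar w_T)-F(w^*)\gtrsim\sqrt\Lambda$.*

Let $\mathcal R(\eta)$ be the supremum of the excess risk over all dimensions, domains, losses, distributions and sampling rules satisfying Assumptions 1–3 with given $n,T,\tau,\Delta$.

**Corollary 5 (Sharp rates).** *Let $\tau\ge\tau_0$ and $T\ge n\tau$.*

*(a) (Smooth case) For $1\le\eta T\le\sqrt n$ we have $\mathcal R(\eta)\asymp(\eta T)^{-1}+\eta^2T\tau\delta$. Moreover,*
$$\inf_{\eta>0}\mathcal R(\eta)\asymp\frac1{\sqrt n}+\Big(\frac{\delta\tau}T\Big)^{1/3}.$$

*(b) (Non-smooth case) If $\tau\delta\ge1$, then*
$$\inf_{\eta>0}\mathcal R(\eta)\asymp\frac1{\sqrt n}+\Big(\frac{\delta\tau}T\Big)^{1/4}.$$

**Remark 2.** At constant mixing time and with $\Delta\le n$, the optimal rate for smooth losses takes $T\asymp\max\{n,\Delta\sqrt n\}$ iterations. The threshold is therefore $\Delta\asymp\sqrt n$.

**Remark 3.** Take $\tau=\tau_0$, $\Delta=n$ and $T=\tau_0n$. Every matrix in our construction is then symmetric, irreducible and aperiodic, with constant absolute spectral gap. The stepsize $\eta=(T\log T)^{-1/2}$ of [1] gives excess risk $O(\sqrt{\log n/n})$ for a data-independent chain, but $\Theta(1/\log n)$ for ours. With $\eta=T^{-1/2}$ the excess risk is constant, although the optimization error is $O(n^{-1/2})$ by Lemma A.2.

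**Remark 4.** Discarding gradients removes the problem. Suppose the model is updated only at every $k$-th move, where $k=\tau\lceil\log_2n\rceil$. The resulting chain mixes in one step and has sensitivity at most $2$. Theorem 3(a) then gives risk $O(n^{-1/2})$ after $O(n\tau\log n)$ moves, whereas using every gradient can require order $\tau n^{3/2}$ moves. This contrasts with optimization, where using the whole trajectory is beneficial [11, 12].

## 4 Results for Random Walks on Similarity Graphs

Fix any symmetric measurable relation on the sample space, and join $j\ne l$ when $z_j$ and $z_l$ are related. The *lazy Metropolis walk* has
$$P_{jl}=\frac1{2\max\{\deg j,\deg l\}}$$
on edges, with the remaining mass on the diagonal. We make no assumption on the degrees or on how the relation interacts with the loss.

**Theorem 6 (Excess risk on similarity graphs).** *Consider the smooth case of Assumption 1. Suppose that, for each of the sample sizes $n$ and $n+1$, the lazy Metropolis walk mixes in $\tau$ steps with probability at least $1-\beta$. If $T\ge n\tau$ and $\eta T\le\sqrt n$, then*
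$$\mathbb EF(\bar w_T)-F(w^*)\lesssim\frac1{\eta T}+\eta^2T\tau\,\frac{\sqrt{\tau\log(n+1)}}n+\beta .$$
*In particular, if $\tau\le n/\log(n+1)$ and $\beta\le n^{-1/2}$, then $T=n\tau$ and $\eta=1/(\tau\sqrt n)$ give excess risk $O(n^{-1/2})$.*

**Remark 5.** Counting changed transition probabilities alone would cover only $\tau\lesssim\sqrt n$. The improvement comes from the fact that deleting a vertex moves probability only between adjacent vertices, and walks started at adjacent vertices usually couple well before they mix. Random geometric graphs of radius $r$, sufficiently above the connectivity threshold, have mixing time $O(r^{-2}\log n)$ [19]. In the plane, the condition on $\tau$ thus asks only for average degree of order $\log^2n$.

## 5 Conclusion

Symmetry and rapid mixing do not ensure that MC-SGD generalizes at the usual stepsize. When the chain is built from the data, its sensitivity also matters, and we have determined its exact cost for smooth convex losses. Our lower bounds concern constant stepsizes, uniform averaging and $\tau\ge\tau_0$. We do not know whether similarity graphs incur any cost when $\tau\gg n/\log n$. The corresponding questions for minimax problems are also open.

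---

# Appendix

## A Technical Lemmas

Let $e_j$ be the point mass at $j$. For a row vector $\mu$ and a function $\psi$, we have $|\mu\psi|\le2\|\mu\|_{TV}\|\psi\|_\infty$. If $P$ mixes in $\tau$ steps and the entries of $\mu$ sum to zero, Dobrushin's contraction inequality gives
$$\|\mu P^k\|_{TV}\le2^{-\lfloor k/\tau\rfloor}\|\mu\|_{TV},\qquad\text{where}\quad\sum_{k\ge0}2^{-\lfloor k/\tau\rfloor}=2\tau .\tag{A.1}$$
Set $\sigma=0$ in the smooth case with $\eta\le2$, and $\sigma=1$ otherwise. When $\sigma=0$, a projected gradient step on a fixed example is non-expansive [2].

**Lemma A.1 (Maximal coupling [15, 16]).** *Two finite Markov chains with the same matrix $Q$ and initial laws $\mu,\mu'$ can be coupled so that, for every $k\ge0$, they differ at time $k$ with probability $\|(\mu-\mu')Q^k\|_{TV}$.*

The first part of the next lemma is a variant of the optimization bounds in [10].

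**Lemma A.2.** *Fix a dataset $S$ and a symmetric matrix $P$ on $[n]$ that mixes in $\tau$ steps. Let $N_i(t)=\#\{1\le s\le t:i_s=i\}$. For every $u\in\mathcal W$ and $T\ge n\tau$,*
$$\mathbb EF_S(\bar w_T)-F_S(u)\le\frac1{2\eta T}+6\eta\tau,\qquad \mathbb EN_i(T)^2\lesssim\frac{T^2}{n^2}.$$

*Proof.* Expanding $\|w_t-u\|^2$ gives the usual regret bound
$$\sum_{t=1}^T\big[f(w_{t-1};z_{i_t})-f(u;z_{i_t})\big]\le\frac1{2\eta}+\frac{\eta T}2 .$$
Let $\pi$ be uniform and let $g_s(j)=f(w_s;z_j)-f(w_{s-1};z_j)$. This function is determined by $i_0,\dots,i_s$, and $\|g_s\|_\infty\le\eta$. By stationarity and (A.1),
$$\mathbb E\big[F_S(w_{t-1})-f(w_{t-1};z_{i_t})\big]=\sum_{s=1}^{t-1}\mathbb E\big[(\pi-P^{t-s}_{i_s})g_s\big]\le4\eta\tau .$$
Also $\mathbb Ef(u;z_{i_t})=F_S(u)$ and $F_S(w_t)\le F_S(w_{t-1})+\eta$. Convexity now gives the first claim. For the second,
$$\mathbb EN_i(T)^2\le\frac2n\sum_{s\le t\le T}\Big(\frac1n+2^{-\lfloor(t-s)/\tau\rfloor}\Big)\lesssim\frac{T^2}{n^2}+\frac{T\tau}n\lesssim\frac{T^2}{n^2}.\qquad\square$$

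**Lemma A.3 (Changing the chain).** *Fix examples indexed by a finite set $\Omega$, and a nonempty subset $\Omega_0$. Let $\pi,\pi'$ be uniform on $\Omega_0,\Omega$, and let $\nu=1-|\Omega_0|/|\Omega|$. Let $P,Q$ be symmetric stochastic matrices on $\Omega_0,\Omega$, both mixing in $\tau$ steps. Extend the rows of $P$ by zeros and set*
$$\rho=\nu+\sum_{k=0}^{\tau-1}\sum_{j\in\Omega_0}\pi(j)\,\|(P_j-Q_j)Q^k\|_{TV},\qquad\bar\rho=\min\{1,\rho\}.$$
*Then the outputs of MC-SGD driven by the two stationary chains satisfy*
$$W_2^2(\bar w_T,\bar w_T')\lesssim\eta^2\big(T\tau\bar\rho+T^2\nu^2+\sigma T\big).$$

*Proof.* **Step 1: coupling the walks.** Fix $j\in\Omega_0$. For $0\le l\le\tau$, consider the $\tau$-step path from $j$ that uses $P$ for its first $l$ steps and $Q$ afterwards. Couple paths $l$ and $l+1$ by sharing their first $l$ steps. If these end at $y$, continue by Lemma A.1 with initial laws $Q_y$ and $P_y$.

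Gluing these couplings together couples a $P$-path and a $Q$-path from $j$. They differ at step $s\le\tau$ with probability at most
$$\sum_{l<s}\sum_yP^l_{jy}\,\|(P_y-Q_y)Q^{s-l-1}\|_{TV}.$$
The average of this bound over $j\sim\pi$ is at most $\rho$.

Now construct walks $X,Y$ in blocks of length $\tau$. Start with $X_0\sim\pi$, $Y_0\sim\pi'$ and $\Pr(X_0\ne Y_0)=\nu$. In each block, generate the path of $X$ together with an auxiliary $Q$-path from the same state, as above. If $X$ and $Y$ agree at the start of the block, $Y$ follows the auxiliary path. Otherwise, $Y$ follows a $Q$-path from its own state, coupled so that its endpoint agrees with the auxiliary endpoint with probability at least $1/2$.

The probabilities $p_b=\Pr(X_{b\tau}\ne Y_{b\tau})$ satisfy $p_0\le\rho$ and $p_{b+1}\le p_b/2+\rho$. Hence
$$p_b\le2\rho,\qquad\Pr(X_t\ne Y_t)\le3\bar\rho .\tag{A.2}$$
Given the joint history $\mathcal F_b$ up to time $b\tau$, the future of $X$ is a $P$-chain and the future of $Y$ is a $Q$-chain.

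**Step 2: a recursion for the iterates.** Let $w_t,w_t'$ be driven by $X,Y$. Put $d_t=w_t-w_t'$ and $\psi_t(j)=f(w_t';z_j)-f(w_t;z_j)$. Then
$$\psi_0=0,\qquad\|\psi_t\|_\infty\le\|d_t\|,\qquad\|\psi_t-\psi_{t-1}\|_\infty\le2\eta .$$
Expanding the square and using convexity gives
$$\|d_t\|^2\le\|d_{t-1}\|^2+2\eta\big[\psi_{t-1}(X_t)-\psi_{t-1}(Y_t)\big]+4\eta^2\big(\sigma+\mathbb I_{[X_t\ne Y_t]}\big),$$
where non-expansiveness handles the case $\sigma=0$, $X_t=Y_t$.

Let $t^\circ=\tau\lfloor(t-1)/\tau\rfloor$. Replacing $\psi_{t-1}$ by $\psi_{t^\circ}$ changes the bracket by at most $4\eta\tau\,\mathbb I_{[X_t\ne Y_t]}$. By (A.2), for $u\le T$,
$$\mathbb E\|d_u\|^2\le4\eta^2\sigma T+36\eta^2T\tau\bar\rho+2\eta\sum_{t\le u}\mathbb E\big[\psi_{t^\circ}(X_t)-\psi_{t^\circ}(Y_t)\big].\tag{A.3}$$

**Step 3: cancellation.** For $b\ge1$, the function $\chi_b=\psi_{b\tau}-\psi_{(b-1)\tau}$ is $\mathcal F_b$-measurable and bounded by $2\eta\tau$. Since $\psi_{t^\circ}=\sum_{b\ge1:\,b\tau<t}\chi_b$, the sum in (A.3) equals
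$$\sum_{t\le u}\mathbb E\big[(\pi-\pi')\psi_{t^\circ}\big]+\sum_{1\le b<u/\tau}\ \sum_{k=1}^{u-b\tau}\mathbb E\big[\mu_k(X_{b\tau},Y_{b\tau})\chi_b\big],\tag{A.4}$$
where $\mu_k(j,j')=(P^k_j-\pi)-(Q^k_{j'}-\pi')$. Telescoping $P^k-Q^k$ gives
$$\mu_k(j,j')=(e_j-e_{j'})Q^k-(\pi-\pi')Q^k+\sum_{l<k}\sum_{y\in\Omega_0}\big(P^l_{jy}-\pi(y)\big)(P_y-Q_y)Q^{k-1-l}.$$

Substitute $(X_{b\tau},Y_{b\tau})$, take expected norms, and sum over $k$. By (A.1) and (A.2), the first two terms contribute at most $4\tau\rho$ and $2\tau\rho$. For the third, symmetry of $P$ and (A.1) give
$$\sum_j\pi(j)\,|P^l_{jy}-\pi(y)|\le2\pi(y)\,2^{-\lfloor l/\tau\rfloor},\qquad\sum_{k\ge0}\sum_y\pi(y)\|(P_y-Q_y)Q^k\|_{TV}\le2\rho .$$
It therefore contributes at most $8\tau\rho$. We also have $\sum_k\|\mu_k\|_{TV}\le4\tau$ directly from (A.1). Thus
$$\sum_{k\ge1}\mathbb E\|\mu_k(X_{b\tau},Y_{b\tau})\|_{TV}\le14\tau\bar\rho .$$

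Let $M=\max_{u\le T}\mathbb E\|d_u\|^2$. Expression (A.4) is at most $2\nu T\sqrt M+56\eta T\tau\bar\rho$, so
$$M\le4\eta^2\sigma T+148\eta^2T\tau\bar\rho+4\eta\nu T\sqrt M .$$
Solving for $M$ and using $\mathbb E\|\bar w_T-\bar w_T'\|^2\le M$ proves the lemma. $\square$

## B Proofs for General Data-Dependent Chains

### B.1 Proofs of Theorems 1–3

*Proof of Theorem 1.* Fix $S$ and $S^{(i)}$. We first change the chain and then the example.

Keep the data $S$ and replace $P^S$ by $P^{S^{(i)}}$. Lemma A.3 applies with $\nu=0$ and
$$\rho\le\frac\tau n\sum_j\|P^S_j-P^{S^{(i)}}_j\|_{TV}.$$
By concavity, the average of $\bar\rho$ over $i$ and the datasets is at most $\delta$. The averaged squared cost of this change is therefore $O(\eta^2T(\tau\delta+\sigma))$.

Next, run both datasets with one index sequence drawn from $P^{S^{(i)}}$. As in [1], the difference of the iterates satisfies
$$\|d_t\|^2\le\|d_{t-1}\|^2+4\eta^2\sigma+\big(4\eta\|d_{t-1}\|+4\eta^2\big)\mathbb I_{[i_t=i]} .$$
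Hence $\max_t\|d_t\|^2\lesssim\eta^2(\sigma T+N_i(T)^2)$. Lemma A.2 and the triangle inequality for $W_2$ finish the proof. $\square$

*Proof of Theorem 2.* The example $z_i$ is independent of $S^{(i)}$, so
$$\mathbb EF(\mathcal A(S))=\frac1n\sum_i\mathbb Ef(\mathcal A(S^{(i)});z_i).$$
Part (b) follows from Lipschitz continuity and $\mathbb EF_S(w^*)=F(w^*)$.

For part (a), let
$$R(w;z)=f(w;z)-f(w^*;z)-\langle\nabla f(w^*;z),w-w^*\rangle .$$
This function is nonnegative and $1$-smooth on $\mathbb R^d$, so $\|\nabla R\|^2\le2R$. Consequently $R(w';z)\le2R(w;z)+\|w-w'\|^2$. Write $R$ and $R_S$ for its population and empirical averages. The same replacement argument, with optimal couplings, gives
$$\mathbb ER(\mathcal A(S))\le2\,\mathbb ER_S(\mathcal A(S))+\epsilon^2 .$$

Optimality of $w^*$ implies $\ell:=\langle\nabla F(w^*),\mathcal A(S)-w^*\rangle\ge0$. The excess risk $\mathbb E[\ell+R(\mathcal A(S))]$ is therefore at most
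$$2\,\mathbb E[\ell+R_S(\mathcal A(S))]+\epsilon^2=2\epsilon_{\rm opt}+2\,\mathbb E\langle\nabla F(w^*)-\nabla F_S(w^*),\mathcal A(S)-w^*\rangle+\epsilon^2 .$$
Finally, $\mathbb E\|\nabla F(w^*)-\nabla F_S(w^*)\|\le n^{-1/2}$ and $\|\mathcal A(S)-w^*\|\le1$. $\square$

*Proof of Theorem 3.* The hypotheses imply
$$\eta\tau\le\frac{\eta T}n\le\frac1{\sqrt n}\le\frac1{\eta T}.\tag{B.1}$$
In particular, $\eta\le1$. Combine Theorems 1 and 2 with Lemma A.2. $\square$

### B.2 Proof of Theorem 4

Each example will push its own coordinate, so the iterate records visit counts. The chain makes the counts fluctuate more on a set of coordinates that no training example penalizes but a new example may penalize.

We use a small constant $\theta\in(0,1)$, the integer $q=\lceil e^2/\theta\rceil\ge8$, and a large integer $K\ge2$. They are fixed in that order in Step 5. Set
$$\tau_0=K,\qquad m=\Big\lfloor\frac{\delta n}{16Kq}\Big\rfloor,\qquad J=\Big\lceil\frac n{mq}\Big\rceil,\qquad v=\frac{T\tau}n\ge\tau^2 .$$
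Taking $C_0$ large makes $m$ larger than any required constant and gives $m\asymp\delta n$. Note that $J\le2n/(mq)$ and $n\ge K$.

**Step 1: the distribution.** Call the elements of $[m]\times[q]$ *cells*, and call the graph of a map $[m]\to[q]$ a *word*. With $l=\lceil\theta m\rceil$, a word shares at least $l$ cells with at most $\binom mlq^{m-l}\le q^me^{-\theta m}$ words. Greedy selection therefore gives an ordered family $\mathcal B$ of at least $e^{\theta m}$ words, any two of which share at most $\theta m$ cells.

An example $z=(g,k,u,s,V)$ has five independent components:

- a uniform group $g\in[J]$;
- a uniform cell $k$;
- a uniform tag $u\in[10n]$;
- a uniform sign $s\in\{-1,1\}$;
- a family $V\subseteq\mathcal B$ containing each word independently with probability $p=\theta/(40q)$.

Let $S_g=\{i:g_i=g\}$. Let $B_g$ be the first word of $\mathcal B$ outside $\bigcup_{i\in S_g}V_i$, or the first word of $\mathcal B$ if there is none. For fixed $g$, let $n_k$ count the examples of $S_g$ with cell $k$. Call $g$ *regular* if:

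1. $|S_g|\le10mq$;
2. $B_g\notin V_i$ for all $i\in S_g$;
3. the pairs $(k_i,u_i)$, $i\in S_g$, are distinct;
4. $m/4\le\sum_{k\in B_g}n_k\le2m$;
5. $\sum_{k\in B_g}n_k^2\le20m$.

Condition 1 fails with probability at most $1/10$ by Markov's inequality. Given group labels satisfying it, each word is avoided by all $V_i$, $i\in S_g$, independently with probability at least $(1-p)^{10mq}\ge e^{-\theta m/2}$. Condition 2 then fails with probability at most $\exp(-e^{\theta m/2})\le1/10$. The expected number of collisions in condition 3 is at most $mq/(20n)\le1/10$.

The word $B_g$ is chosen without looking at the cells. So the sum in condition 4 is binomial with mean $n/(Jq)\in[m/2,m]$, and the sum in condition 5 has mean at most $2m$. By Chebyshev's and Markov's inequalities, each condition fails with probability at most $1/10$ for large $m$. Thus each group is regular with probability at least $1/2$.

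**Step 2: the chain.** Let $I_g=\{i\in S_g:k_i\in B_g\}$ if this set has at most $2m$ elements, and $I_g=\emptyset$ otherwise. Indices in $\bigcup_gI_g$ are *slow* and the others are *fast*. At most $2mJ\le n/2$ indices are slow. Define
$$a_i=\begin{cases}1/\tau,&i\text{ slow},\\K/\tau,&i\text{ fast},\end{cases}\qquad P^S_{ij}=\frac{\min\{a_i,a_j\}}n\quad(i\ne j),$$
and put the remaining mass on the diagonal.

This matrix is symmetric and all its entries are at least $1/(\tau n)$. It mixes in $\tau$ steps because $(1-1/\tau)^\tau\le1/2$. Replacing one example affects at most two groups, and hence at most $8m$ of the $a_i$. The sum of the total variation distances between corresponding rows is thus at most $16mK/\tau\le\Delta$. Assumptions 2 and 3 hold.

**Step 3: fluctuations of the visit counts.** Fix $S$ and define
$$Z_i(t)=N_i(t)-\frac tn,\qquad Z_i^*=\max_{t\le T}|Z_i(t)|,\qquad\bar Z_i=\frac1T\sum_{t=1}^TZ_i(t).$$
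We claim that, with constants independent of $\theta$ and $K$,
$$\mathbb E(Z_i^*)^4\lesssim v^2,\qquad\mathbb E(\bar Z_i)_+^2\gtrsim v\qquad(i\text{ slow}),\tag{B.2}$$
$$\mathbb E(Z_i^*)^2\lesssim v/K\qquad(i\text{ fast}).\tag{B.3}$$

Let $i$ be slow. At each step the chain restarts from a uniform index with probability $1/\tau$, and otherwise uses a residual stochastic matrix that neither enters nor leaves $i$. The restarts cut $[T]$ into runs of lengths $\ell_1,\ell_2,\dots$. Given these lengths, the events that the runs are spent at $i$ are independent, each with probability $1/n$. The function $Z_i$ is linear within each run, so Doob's inequality gives
$$\mathbb E(Z_i^*)^4\lesssim\frac1n\,\mathbb E\sum_j\ell_j^4+\frac1{n^2}\,\mathbb E\Big(\sum_j\ell_j^2\Big)^2 .$$
The length $L_t$ of the run containing $t$ is dominated by a sum of two geometric variables of mean $\tau$. Since $\sum_j\ell_j^4=\sum_tL_t^3$ and $\sum_j\ell_j^2=\sum_tL_t$, the right side is $O(T\tau^3/n+v^2)=O(v^2)$.

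Next,
$$\bar Z_i=\sum_{t=1}^T\frac{T-t+1}T\Big(\mathbb I_{[i_t=i]}-\frac1n\Big).$$
The indicators at times $t,t'$ have covariance $n^{-1}(1-n^{-1})(1-1/\tau)^{|t-t'|}\ge0$. Keeping only $t,t'\le T/2$ with $|t-t'|\le\tau/2$ shows that $\mathbb E\bar Z_i^2\gtrsim v$. Hölder's inequality and the fourth moment bound give $\mathbb E|\bar Z_i|\gtrsim\sqrt v$. Since $\mathbb E\bar Z_i=0$, we have $\mathbb E(\bar Z_i)_+=\mathbb E|\bar Z_i|/2$. This proves (B.2).

Let $i$ be fast, and let $A$ be the set of fast indices. Write $\mathbb I_{\{i\}}-1/n=\phi_1+\phi_2$, where
$$\phi_1=\mathbb I_{\{i\}}-\frac{\mathbb I_A}{|A|},\qquad\phi_2=\frac{\mathbb I_A}{|A|}-\frac1n .$$
Direct calculation gives $P^S\phi_j=(1-\gamma_j)\phi_j$ with
$$\gamma_1=\frac{1+(K-1)|A|/n}\tau\in\Big[\frac K{2\tau},1\Big],\qquad\gamma_2=\frac1\tau .$$
For either pair $(\phi,\gamma)$, the martingale $M_t=\sum_{s=1}^t[\phi(i_s)-(1-\gamma)\phi(i_{s-1})]$ satisfies
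$$\gamma\sum_{s=1}^t\phi(i_s)=M_t-(1-\gamma)\big(\phi(i_t)-\phi(i_0)\big),\qquad\mathbb EM_T^2\le2\gamma T\,\mathbb E\phi(i_0)^2 .$$
By Doob's inequality,
$$\mathbb E\max_{t\le T}\Big(\sum_{s=1}^t\phi(i_s)\Big)^2\lesssim\frac{T\,\mathbb E\phi(i_0)^2}\gamma+\frac{\|\phi\|_\infty^2}{\gamma^2}.$$
We have $\mathbb E\phi_1(i_0)^2\le1/n$, $\|\phi_1\|_\infty\le1$ and $\|\phi_2\|_\infty\le1/n$. The two contributions are $O(v/K)$ and $O(v/n)$, which proves (B.3).

**Step 4: the loss.** The parameter consists of $J$ blocks $w^g=(x^g,y^g)$. Here $x^g$ is indexed by pairs (cell, tag), and the scalar $y^g$ will track the mean visit count. The dimension is $J(10nmq+1)=O(n^2)$. Let $\mathcal W$ be the product of $J$ centered balls of radius $1/(2\sqrt J)$.

For a word $B$ and a family $V$, define
$$H_B(x,y)=\Big(\sum_{k\in B}\sum_u\big(|x_{k,u}|-y/\sqrt m\big)_+^2\Big)^{1/2},\qquad C_V=\{H_B\le r\text{ for all }B\in V\}.$$
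Each $H_B$ is convex, so $C_V$ is a closed convex set containing $0$. The loss is
$$f(w;z)=-\alpha s\,x^g_{k,u}-\frac{\alpha\sqrt m}n\sum_{h=1}^Jy^h+\frac12\varphi\big(\operatorname{dist}(w^g,C_V)\big),$$
where
$$\alpha=c_3\min\Big\{1,\frac{\sqrt n}{\eta T}\Big\},\qquad r=\alpha\eta\sqrt{c_1mv},$$
and the constants $c_1>0$ and $c_3\le1/4$ are chosen below.

For part (b), take $\varphi(t)=t$. For part (a), take $\varphi(t)=t^2/2$ on $[0,1]$ and $\varphi(t)=t-1/2$ afterwards. In that case $\varphi\circ\operatorname{dist}$ is the Moreau envelope of the distance function, so it is convex, $1$-Lipschitz and $1$-smooth. The linear part of $f$ has gradient norm at most $2\alpha\le1/2$. Thus Assumption 1 holds in both cases.

**Step 5: the trajectory.** Condition on a dataset in which $g$ is regular. By (B.2) and condition 4, the variable $\sum_{i\in I_g}(\bar Z_i)_+^2$ has mean $\gtrsim mv$ and second moment $\lesssim m^2v^2$. The Paley–Zygmund inequality gives $c_1,c_2>0$, independent of $\theta$ and $K$, such that with probability at least $c_2$,
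$$\sum_{i\in I_g}(\bar Z_i)_+^2\ge4c_1mv .\tag{B.4}$$

Consider also the event
$$\sum_{i\in S_g\setminus I_g}(Z_i^*)^2+(20\theta)^{1/4}\Big(m\sum_{i\in I_g}(Z_i^*)^4\Big)^{1/2}<c_1mv .\tag{B.5}$$
Its left side has mean $O((q/K+\theta^{1/4})mv)$. Choose $\theta$ small and then $K$ large, so that (B.5) fails with probability at most $c_2/4$.

By Lemma A.2, there is an absolute constant $C_1$ such that
$$\sum_{i\in S_g}N_i(T)^2\le C_1mq\,T^2/n^2\tag{B.6}$$
fails with probability at most $c_2/4$. Choose $c_3$ with $(C_1+1)c_3^2\le1/8$. All three events hold together with probability at least $c_2/2$.

On these events, we claim that block $g$ of $w_t$ is
$$x^g_{k_i,u_i}=\alpha\eta s_iN_i(t)\quad(i\in S_g),\qquad y^g=\alpha\eta t\sqrt m/n,\tag{B.7}$$
with all other coordinates zero. This is the trajectory generated by the linear part of the loss. The projection acts blockwise, and the penalties of other groups do not act on block $g$. It therefore suffices to check that the projection and the penalties of group $g$ are inactive along (B.7).

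By (B.6), the squared norm of (B.7) is at most
$$(C_1+1)\alpha^2\eta^2mq\,\frac{T^2}{n^2}\le\frac{mq}{8n}\le\frac1{4J},$$
so the projection is inactive. At the point (B.7),
$$H_B^2=\alpha^2\eta^2\sum_{i\in S_g:\,k_i\in B}(Z_i(t))_+^2 .$$
For $B\in\mathcal B\setminus\{B_g\}$, the number of slow indices in this sum is $\sum_{k\in B\cap B_g}n_k\le\sqrt{20\theta}\,m$, by condition 5. Cauchy–Schwarz and (B.5) give $H_B<r$. Since $B_g\notin V_i$ for $i\in S_g$, the point lies in the interior of every such $C_{V_i}$. The penalties are inactive, and the claim follows by induction.

**Step 6: the population risk.** On the same events, define
$$\tilde H(x,y)=\Big(\sum_{i\in I_g}\big(|x_{k_i,u_i}|-y/\sqrt m\big)_+^2\Big)^{1/2}\le H_{B_g}(x,y).$$
This function is $2$-Lipschitz because $|I_g|\le2m$. By (B.4) and (B.7), $\tilde H(\bar w_T^g)\ge2r$. A fresh family $V$ contains $B_g$ with probability $p$, and in that case
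$$r/2\le\operatorname{dist}(\bar w_T^g,C_V)\le\|\bar w_T^g\|\le1 .$$

The sign has mean zero, so
$$F(w)=-\frac{\alpha\sqrt m}n\sum_gy^g+\frac1{2J}\sum_g\mathbb E_V\,\varphi\big(\operatorname{dist}(w^g,C_V)\big).$$
Replacing every block $(x^g,y^g)$ by $(0,|y^g|)$ preserves feasibility, removes the second term and does not increase the first. The second term is therefore a lower bound on $F(w)-F(w^*)$. For each $g$, regularity and (B.4)–(B.6) hold with probability at least $c_2/4$. Hence
$$\mathbb EF(\bar w_T)-F(w^*)\ge\frac{c_2p}8\,\varphi(r/2).$$
Finally, $r^2\asymp\min\{\eta^2,n/T^2\}\cdot\delta n\cdot T\tau/n=\Lambda$. This proves both parts. $\square$

### B.3 Proof of Corollary 5

Put $h=\eta T$ and $\kappa=\delta\tau/T\le1$. The tuned upper bounds follow from Theorem 3 with $h=\min\{\sqrt n,\kappa^{-1/3}\}$ in part (a) and $h=\min\{\sqrt n,\kappa^{-1/4}\}$ in part (b).

Two standard lower bounds already hold for linear losses and independent uniform sampling.

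- For $f(w)=-w\min\{1,1/(2h)\}$ on $[0,1]$, we have $\bar w_T\le1/2$. Hence $\mathcal R(\eta)\gtrsim\min\{1,1/h\}$.
- For $f(w;z)=zw$ on $[-1/2,1/2]$, let $z\in\{-1,1\}$ have mean $\pm1/(4\sqrt n)$. The two laws of $S$ are within total variation $1/2$ by Pinsker's inequality. Le Cam's two-point argument gives $\mathcal R(\eta)\gtrsim n^{-1/2}$.

If $\delta n<C_0$, then $\kappa\lesssim n^{-2}$ and these two bounds imply all the claims. Otherwise, Theorem 4 gives in the smooth case
$$\mathcal R(\eta)\gtrsim n^{-1/2}+\min\{1,1/h\}+\kappa\min\{h^2,n\}.$$
For $1\le h\le\sqrt n$ this matches Theorem 3. For arbitrary $h$, put $h'=\min\{h,\sqrt n\}$. The right side is at least $\min\{1,1/h'\}+\kappa h'^2\gtrsim\kappa^{1/3}$. In the non-smooth case the last term is $\sqrt\kappa\,h'$, which gives $\kappa^{1/4}$. $\square$

## C Proof for Random Walks on Similarity Graphs

*Proof of Theorem 6.* Let $S^+$ consist of $n+1$ independent examples, and let $Q$ be its lazy Metropolis matrix. Let $S^{-i}$ be $S^+$ with example $i$ deleted, and let $P^{(i)}$ be its matrix. The law of the output is invariant under reordering the examples. By exchangeability and the triangle inequality, MC-SGD is $\epsilon$-stable with
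$$\epsilon^2\le\frac4{n+1}\sum_{i=1}^{n+1}\mathbb E\,W_2^2\big(\mathcal A(S^{-i}),\mathcal A(S^+)\big).$$
Let $\rho_i$ be the quantity in Lemma A.3 for the pair $P^{(i)},Q$, with $\nu=1/(n+1)$. For each $i$, both chains mix in $\tau$ steps except with probability $2\beta$. On the exceptional event we use $W_2\le1$. Therefore
$$\epsilon^2\lesssim\frac{\eta^2T^2}{n^2}+\beta+\eta^2T\tau\;\mathbb E\,\frac1{n+1}\sum_i\rho_i .\tag{C.1}$$
We bound the last average for every fixed graph.

**Step 1: counting the changes.** For $j\ne i$, with $P^{(i)}_{ji}=0$,
$$P^{(i)}_j-Q_j=\sum_{l\sim j}\big(P^{(i)}_{jl}-Q_{jl}\big)(e_l-e_j).$$
Fix an edge $\{j,l\}$ and an endpoint of largest degree $D$. Deleting $l$ changes the weight of the edge by $Q_{jl}$. Deleting a third vertex can change it only if that vertex is adjacent to the chosen endpoint. There are at most $D-1$ such vertices, and each changes the weight by at most $\frac1{2(D-1)}-\frac1{2D}=\frac{Q_{jl}}{D-1}$. Thus $\sum_{i\ne j}|P^{(i)}_{jl}-Q_{jl}|\le2Q_{jl}$, and
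$$\frac1{n+1}\sum_i\rho_i\le\frac1{n+1}+\frac2n\sum_{k<\tau}A_k,\qquad A_k=\frac1{n+1}\sum_{j,l}Q_{jl}\|Q^k_l-Q^k_j\|_{TV}.\tag{C.2}$$

**Step 2: entropy.** We follow the method of [18]. Let $h_k$ be the average Shannon entropy of the rows of $Q^k$, so that $h_0=0$ and $h_\tau\le\log(n+1)$. Since $Q^{k+1}_j=\sum_lQ_{jl}Q^k_l$ and $Q$ is doubly stochastic,
$$\frac1{n+1}\sum_{j,l}Q_{jl}\,\mathrm{KL}\big(Q^k_l\,\|\,Q^{k+1}_j\big)=h_{k+1}-h_k .$$
Pinsker's and Jensen's inequalities give
$$E_k:=\frac1{n+1}\sum_{j,l}Q_{jl}\|Q^k_l-Q^{k+1}_j\|_{TV}\le\sqrt{(h_{k+1}-h_k)/2}.$$
Because $Q_{jj}\ge1/2$, the average of $\|Q^k_j-Q^{k+1}_j\|_{TV}$ over $j$ is at most $2E_k$. Hence $A_k\le3E_k$, and Cauchy–Schwarz yields
$$\sum_{k<\tau}A_k\le3\sqrt{\tau\log(n+1)/2}.$$

Substituting in (C.2) and (C.1),
$$\epsilon^2\lesssim\frac{\eta^2T^2}{n^2}+\eta^2T\tau\,\frac{\sqrt{\tau\log(n+1)}}n+\beta .$$
Lemma A.2 gives $\epsilon_{\rm opt}\le1/(2\eta T)+6\eta\tau+\beta$. Theorem 2(a) and (B.1) complete the proof. $\square$
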